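# The Cost of One Linear Score per Cluster in Gaussian Latent Factor Models

Claude

*Autonomous unpublished manuscript*

## Summary

The single index latent factor model (SILFM) of Yang, Zhu and Ibrahim (2018) predicts an outcome after clustering the features and replacing each cluster by one linear score. We determine how far this step can be improved in a linear Gaussian model with $r\ge2$ factors. Let $\mathcal E(r,K)$ be the fraction of Fisher information that the best $K$ clusters and weights retain in every factor direction, in the worst case over the loadings and the number of features. We prove that
$$\mathcal E(r,K)=1-K^{-(2+o(1))/(r-1)}\qquad\text{as }K/r\to\infty .$$
If also $\log K=o(r)$ and the factors are sufficiently strong, aggregation multiplies the worst-case excess prediction error by $(1+o(1))\,r/(2\log K)$, even when the link is known. The main step converts a guarantee on explained variance into a guarantee in all directions at once, for every loading matrix. We also treat several clusterings, nested or not, and show that the first principal components of a single clustering can be arbitrarily inefficient with two factors.

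**Keywords:** Dimension reduction; Fisher information; latent factor model; lower bound; prediction; variable clustering

## 1. Introduction

Consider the prediction of an outcome $y$ from a $p\times1$ feature vector $\mathbf x$, where both are driven by an $r\times1$ latent vector $\mathbf z$:
$$y=f(\mathbf z)+\sigma_y\varepsilon,\qquad \mathbf x=\Lambda\mathbf z+\mathbf e. \tag{1}$$
When many features are weak and correlated, it is common to cluster them and keep one score per cluster (Vigneau and Qannari, 2003; Langfelder and Horvath, 2007; Vichi and Saporta, 2009). SILFM does this in its second stage. It clusters the screened features at several correlation thresholds and passes the first principal component (PC) of each cluster to a kernel regression. Its risk bound (Yang et al., 2018, Theorem 5.2) is stated relative to the best predictor based on the extracted scores. It therefore leaves open how much is lost in forming them.

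Existing theory does not settle this question. Minimax results for regression on factors (Fan and Gu, 2024; Bing, He and Wang, 2025) let every score use every feature. Minimax results for variable clustering (Bunea et al., 2020) assume that true clusters exist. Subset selection (Batson, Spielman and Srivastava, 2012; Avron and Boutsidis, 2013) and hashing (Clarkson and Woodruff, 2013) give scores with disjoint supports that control all directions. However, they guarantee a fraction of the information of order only $K/p$, which vanishes as features are added.

The closest results come from quantization. Bounds for approximating a vector by one of $K$ lines (Sakrison, 1968; Dai, Liu and Rider, 2008) determine the worst-case explained variance. That quantity averages over factor directions, and it can be large while the direction on which $y$ depends is lost entirely. Unbiased randomized quantizers (Gandikota et al., 2021) treat every vector, but their guarantee holds in expectation and corresponds to an efficiency of order $\log(K/r)/r$.

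Our goal is the sharp worst-case guarantee for one deterministic clustering, in all directions and for any $p$. There are four contributions, all for the Gaussian version of (1).

- We give loadings and a quadratic link for which every linear cluster aggregation has a prediction error that no sample size removes.
- We show that the resulting ceiling on efficiency is asymptotically attainable for every loading matrix when $K/r\to\infty$. It is attainable up to a constant factor when $K\ge(1+\epsilon)r$ for fixed $\epsilon>0$. This is the main result.
- For $K/r\to\infty$ and $S=o(r)$, we show that $S$ clusterings multiply the exponent by $S$. Nested clusterings leave it unchanged to first order if also $S=o(\log K)$.
- We show that the logarithmic factor disappears at $K=r$, and that first PCs of a single clustering have no positive guarantee uniform in the loadings.

Section 2 defines the problem. Section 3 presents three examples, Section 4 states the main theorems, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

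## 2. Cluster Aggregation in SILFM

### 2.1 Model Setup

In (1), let $\mathbf z\sim N(0,I_r)$, $\mathbf e\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$ be independent. The matrix $\Lambda$ has rank $r\ge2$ and rows $\lambda_1^T,\dots,\lambda_p^T$. For $\theta>0$, let $\mathcal L_\theta$ be the set of such matrices, with any number of rows, that satisfy $\Lambda^T\Lambda\succeq\theta I_r$. Let $\mathcal F$ be the class of $C^1$ links with $E\|\nabla f(\mathbf z)\|^2\le1$. We write $P_V$ for the orthogonal projection onto a subspace $V$.

### 2.2 Aggregation Procedure

A *$K$-aggregation* is formed in two steps.

- Step 1. Partition $\{1,\dots,p\}$ into clusters $C_1,\dots,C_K$, some of which may be empty.
- Step 2. Choose a unit vector $w_i\in\mathbb R^p$ supported on each nonempty $C_i$, and keep the score $w_i^T\mathbf x$. For an empty cluster, put $w_i=0$.

We identify the aggregation with $V=\operatorname{span}(w_1,\dots,w_K)$. Individual weights may be zero, so preliminary screening is covered.

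An *$(S,K)$-aggregation* is a sum $V=V_1+\dots+V_S$ of $K$-aggregations, as produced by $S$ correlation thresholds. It is *nested* if each partition refines the preceding one. Cutting one dendrogram at $S$ heights is nested, and so is keeping $S$ PCs per cluster.

The Fisher information about $\mathbf z$ in the scores is $J(V)=\Lambda^TP_V\Lambda$, whereas $\mathbf x$ carries $\Lambda^T\Lambda$. Define
$$\operatorname{eff}(\Lambda,V)=\max\{t:J(V)\succeq t\Lambda^T\Lambda\},$$
$$\mathcal E_K(\Lambda)=\max_V\operatorname{eff}(\Lambda,V),\qquad \mathcal E(r,K)=\inf_{p,\Lambda}\mathcal E_K(\Lambda),$$
where $V$ ranges over $K$-aggregations. Define $\mathcal E_S(r,K)$ and $\mathcal E_S^{\rm nest}(r,K)$ in the same way, with suprema over all, or all nested, $(S,K)$-aggregations. Efficiency depends on $\Lambda$ only through its column space. The leading $r$ population PCs of the whole vector $\mathbf x$ have efficiency one.

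On a new observation, any predictor based on the scores has mean squared error at least $\sigma_y^2+\mathcal R(\Lambda,V,f)$, where
$$\mathcal R(\Lambda,V,f)=E\operatorname{Var}\{f(\mathbf z)\mid P_V\mathbf x\}.$$
The conditional mean attains this bound. Efficiency determines the worst-case excess error exactly.

**Proposition 2.1.** *With $V$ ranging over $K$-aggregations,*
$$\sup_{\Lambda\in\mathcal L_\theta}\ \inf_V\ \sup_{f\in\mathcal F}\mathcal R(\Lambda,V,f)=\frac1{1+\theta\,\mathcal E(r,K)}.$$
*The corresponding identities hold for $\mathcal E_S$ and $\mathcal E_S^{\rm nest}$. Without aggregation, the value is $1/(1+\theta)$.*

## 3. Examples

### 3.1 Example 1: Loadings Spread over the Sphere

Let $X$ be uniform on the unit sphere of $\mathbb R^r$, and put
$$u_S(r,N)=\max_{U_1,\dots,U_N}E\max_{i\le N}\|P_{U_i}X\|^2,\qquad u(r,N)=u_1(r,N),$$
where the $U_i$ are subspaces of dimension at most $S$.

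**Proposition 3.1.** *Fix $r,S,K,\theta$ and $\epsilon>0$. Let $N=K^S$, or $N=K$ if only nested aggregations are allowed. For all sufficiently large $p$, there is $\Lambda\in\mathcal L_\theta$ with rows of equal length such that every allowed $(S,K)$-aggregation satisfies*
$$\operatorname{eff}(\Lambda,V)\le u_S(r,N)+\epsilon,\qquad 
\mathcal R(\Lambda,V,f_0)\ge\frac1{2+\theta\{u_S(r,N)+\epsilon\}},$$
*where $f_0(\mathbf z)=\|\mathbf z\|^2/(2\sqrt r)\in\mathcal F$. In particular,*
$$\mathcal E(r,K)\le u(r,K)\le1-\frac{r-1}{r+1}K^{-2/(r-1)}. \tag{2}$$

The risk bound holds for all $V$ simultaneously. It therefore applies when clusters and weights are learned from any amount of training data, including the outcomes.

The last inequality in (2) is the classical spherical cap bound from quantization. For 50 factors and 100 clusters, it limits the worst-case efficiency to less than 21%. For ten factors, a guarantee of 90% requires more than 12,000 clusters.

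### 3.2 Example 2: Barely More Clusters than Factors

If $K<r$, then $J(V)$ is singular and $\mathcal E(r,K)=0$. Just above this threshold, Example 1 is not the worst case.

**Proposition 3.2.** *For $K\ge r$, some $\Lambda$ with $K+1$ rows satisfies*
$$\mathcal E_K(\Lambda)\le\frac{2(K+1-r)}{K+1}.$$
*In particular, $\mathcal E(r,r)\le2/(r+1)$.*

### 3.3 Example 3: First Principal Components

**Proposition 3.3.** *Let $r=2$, $p\ge2$ and $\lambda_j=(1,j^{-1/2})^T$. For every partition into $K$ clusters, the first PCs of the population covariance matrices of the clusters have efficiency at most $16K/\log p$.*

Thus no choice of a single partition repairs the first-PC rule. By Theorem 4.2 below, suitable clusters and weights give efficiency at least $1-K^{-2+o(1)}$ for the same loadings, uniformly in $p$.

## 4. Asymptotic Analysis

We first compare efficiency with explained variance for a fixed loading matrix. Define
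$$\mathcal T_k(\Lambda)=\inf_A\ \max_V\frac{\|P_V\Lambda A\|_F^2}{\|\Lambda A\|_F^2},$$
where $A$ ranges over invertible $r\times r$ matrices and $V$ over $k$-aggregations. This is the share of signal variance that $k$ clusters explain after the least favorable transformation of the factors. The clustering may change with $A$, and clearly $\mathcal E_k(\Lambda)\le\mathcal T_k(\Lambda)$. The next theorem is a converse.

**Theorem 4.1.** *Let $\Lambda$ be any $p\times r$ matrix of rank $r$.*

*(a) If $0<\eta<1/54$, $K\ge r/\eta^3$ and $1\le k\le\eta^2K$, then*
$$\mathcal E_K(\Lambda)\ge(1-54\eta)\,\mathcal T_k(\Lambda).$$

*(b) If $K>r$, then*
$$\mathcal E_K(\Lambda)\ge10^{-5}(1-r/K)^5\,\mathcal T_K(\Lambda).$$

*Moreover, $\mathcal T_k(\Lambda)\ge u(r,k)$ for every $k$.*

Theorem 4.1 places no condition on $p$, on the sizes of the rows, or on the condition number of $\Lambda$. Its proof maximizes a shifted log determinant and examines exchanges of one cluster.

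Determinant exchanges come from optimal design (Fedorov, 1972; Madan et al., 2019). Shifted barriers come from Batson et al. (2012), and exchange methods for the smallest eigenvalue from Allen-Zhu et al. (2021) and Lau and Zhou (2022). In those problems, selecting one vector leaves the others unchanged. Here a new cluster takes its features from the old ones and can disturb all their scores. The additional idea is that this disturbance is controlled by the new cluster's own leading eigenvalue.

Next, we show that Example 1 is asymptotically least favorable.

**Theorem 4.2.** *(a) As $K/r\to\infty$, uniformly in $r\ge2$,*
$$\mathcal E(r,K)=1-K^{-(2+o(1))/(r-1)}.$$

*(b) There are absolute constants $c,C>0$ such that, for all $K>r\ge2$,*
$$c\,(1-r/K)^5\min\Big\{1,\frac{\log K}r\Big\}\le\mathcal E(r,K)\le C\min\Big\{1,\frac{\log K}r\Big\}.$$

*(c) Suppose that $K/r\to\infty$, $\log K=o(r)$ and $\theta\log K/r\to\infty$. With $V$ ranging over $K$-aggregations, both*
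$$\sup_{\Lambda\in\mathcal L_\theta}\inf_V\sup_{f\in\mathcal F}\mathcal R(\Lambda,V,f)
\qquad\text{and}\qquad
\sup_{\Lambda\in\mathcal L_\theta}\sup_{f\in\mathcal F}\inf_V\mathcal R(\Lambda,V,f)$$
*equal $(1+o(1))\,r/(2\theta\log K)$.*

Without aggregation, the error in (c) would be $(1+o(1))/\theta$. The factor $r/(2\log K)$ is therefore the exact asymptotic price of one score per cluster. Knowing the link does not reduce it in the worst case.

Finally, we consider several clusterings.

**Theorem 4.3.** *Suppose that $K/r\to\infty$ and $S/r\to0$. Then*
$$\mathcal E_S(r,K)=1-K^{-(2+o(1))S/r}.$$
*If also $S=o(\log K)$, then*
$$\mathcal E_S^{\rm nest}(r,K)=1-K^{-(2+o(1))/r}.$$

In this regime, a series of thresholds can improve the first-order guarantee only if the resulting partitions cross one another.

## 5. Discussion

We have found the limit of the aggregation stage of SILFM for linear scores in the Gaussian model (1). The results concern worst-case loadings. Nothing need be lost when the loadings lie on $K$ lines, as in block designs, or when $S\ge r$. Kernel PCs are not covered.

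The attainability results assert existence and use $\Lambda$. An estimate can replace it. If the estimated and true column spaces have largest principal angle $\vartheta$, the triangle inequality for angles shows that the best aggregation for the estimate has $\sqrt{\operatorname{eff}}\ge\sqrt{\mathcal E(r,K)}-\vartheta$. We make no claim about running time.

Three questions remain: the sharp constant when $K/r$ is bounded, the order of $\mathcal E(r,K)$ when $K/r\to1$, and whether first PCs attain the optimal guarantee when all factors have equal strength.

## Supplementary Material

### S.1 Three Lemmas

For $q=(q_1,\dots,q_p)$ with $q_j\in\mathbb R^r$, put
$$F_j(q_j)=\lambda_j\lambda_j^T-(\lambda_j-q_j)(\lambda_j-q_j)^T=\lambda_jq_j^T+q_j\lambda_j^T-q_jq_j^T,$$
and $F(q)=\sum_jF_j(q_j)$. Call $q$ *admissible* if its entries lie on at most $K$ lines through the origin.

**Lemma 1.** *For every admissible $q$, some $K$-aggregation satisfies $J(V)\succeq F(q)$. Conversely, given a $K$-aggregation, put $b_i=\Lambda^Tw_i$ and $q_j=w_{ij}b_i$ for $j\in C_i$. Then $q$ is admissible, and*
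$$\sum_{j\in C_i}F_j(q_j)=b_ib_i^T,\qquad \sum_{j\in C_i}\|q_j\|^2=\|b_i\|^2,\qquad F(q)=J(V).$$

*Proof.* Write $q_j=t_jv_{i(j)}$, where $v_1,\dots,v_K$ span the lines. Cluster the features by $i(j)$ and use weights proportional to $t_j$. If all $t_j$ in a cluster vanish, use arbitrary weights there. The matrix $Q$ with rows $q_j^T$ has its columns in $V$. Hence $\|(\Lambda-Q)h\|\ge\|(I-P_V)\Lambda h\|$ for every $h$, which is the first claim. The converse follows from $\sum_{j\in C_i}w_{ij}\lambda_j=b_i$ and $\sum_{j\in C_i}w_{ij}^2=1$ for nonempty $C_i$. ∎

The next lemma collects standard quantization estimates (compare Dai et al., 2008). We prove them in the uniform form that we need.

**Lemma 2.** *Let $a=(r-1)/2$.*

*(i) $1-u(r,K)\ge\frac a{a+1}K^{-1/a}$. Hence $-\log\{1-u(r,K)\}\le(1+\log K)/a$.*

*(ii) As $K\to\infty$, uniformly in $r\ge2$, $-\log\{1-u(r,K)\}=(1+o(1))(\log K)/a$.*

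*(iii) If $S/r\to0$ and $S/\log N\to0$, then $-\log\{1-u_S(r,N)\}\le(2+o(1))(\log N)/r$.*

*Proof.* For a unit vector $v$, the variable $B=1-\langle v,X\rangle^2$ has the ${\rm Beta}(a,1/2)$ law.

(i) The ratio of its density to the ${\rm Beta}(a,1)$ density is increasing, so $P(B\le s)\le s^a$. For any $K$ lines, a union bound gives
$$E\min_iB_i\ge\int_0^{K^{-1/a}}(1-Ks^a)\,ds=\frac a{a+1}K^{-1/a}.$$

(ii) The variable $T=-a\log B$ has density
$$\frac{\Gamma(a+1/2)}{\sqrt\pi\,\Gamma(a+1)}\,e^{-t}(1-e^{-t/a})^{-1/2}\ \ge\ \frac{e^{-t}}{\sqrt{2\pi t}}.$$
Here we used $1-e^{-t/a}\le t/a$ and $\Gamma(a+1)/\Gamma(a+1/2)\le\sqrt{a+1/2}\le\sqrt{2a}$.

Choose $K$ lines independently and uniformly, and set $t=\log K-2\log\log K$. Integrating the density over $[t,t+1]$ gives $P(T>t)\ge c(\log K)^{3/2}/K$ for large $K$. The variables $T_1,\dots,T_K$ are independent, so
$$\zeta:=P(\max_iT_i\le t)\le\exp\{-c(\log K)^{3/2}\}=o(K^{-2}).$$
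It follows that $1-u(r,K)\le e^{-t/a}\{1+\zeta(e^{t/a}-1)\}$. Since $a\ge1/2$, we have $e^{t/a}-1\le(t/a)K^2$. Therefore
$$-\log\{1-u(r,K)\}\ge(1-\zeta K^2)\,t/a .$$
Together with (i), this proves (ii).

(iii) Enlarge each subspace to dimension $2S<r$. Then $B_i=1-\|P_{U_i}X\|^2$ has the ${\rm Beta}(\alpha,S)$ law, where $\alpha=r/2-S$. Put $t=S/\log N$ and $s=(1-t)\alpha$. Then
$$EB_i^{-s}=\prod_{l=0}^{S-1}\frac{\alpha+l}{\alpha+l-s}\le t^{-S}.$$
Jensen's inequality gives $(E\min_iB_i)^{-s}\le Nt^{-S}$. Thus
$$-\log\{1-u_S(r,N)\}\le\frac{\{1+t\log(1/t)\}\log N}{(1-t)(r/2-S)},$$
and (iii) follows. ∎

We will use the last lemma when $K$ is exponentially large in $r$. It is an argument of Shapley–Folkman type.

**Lemma 3.** *If $K\ge2r^2k$, then $\mathcal E(r,K)\ge u(r,k)$.*

*Proof.* Assume without loss of generality that $\Lambda^T\Lambda=I_r$. Apply a Haar orthogonal matrix $O$ to $k$ lines attaining $u=u(r,k)$. Let $\rho_j(O)$ be the residual of $\lambda_j$ after projection onto the nearest line, with ties broken by index.

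Orthogonal invariance gives $E\rho_j\rho_j^T=\alpha\lambda_j\lambda_j^T+\beta\|\lambda_j\|^2I_r$, where $\alpha,\beta$ do not depend on $j$. Taking traces shows that $\alpha+r\beta=1-u$. Hence $E\sum_j\rho_j\rho_j^T=(1-u)I_r$.

Let $d=r(r+1)/2$. By Carathéodory's theorem, there are $O_1,\dots,O_{d+1}$ for which the system
$$\xi_{ji}\ge0,\qquad\sum_i\xi_{ji}=1,\qquad\sum_{j,i}\xi_{ji}\,\rho_j(O_i)\rho_j(O_i)^T=(1-u)I_r$$
is feasible. It has $p+d$ equations, so a vertex has at most $p+d$ positive entries. At a vertex, all but at most $d$ features therefore have $\xi_{ji}=1$ for some $i$.

For those features, set $q_j=\lambda_j-\rho_j(O_i)$. For the others, set $q_j=\lambda_j$. This uses at most $(d+1)k+d\le2r^2k$ lines, and $F(q)\succeq uI_r$. Apply Lemma 1. ∎

### S.2 Proof of Theorem 4.1

For a set $D$ of features, let $g(D)$ be the largest eigenvalue of $\sum_{j\in D}\lambda_j\lambda_j^T$. The function $g$ is monotone and subadditive. Optimizing the weights within each cluster shows that, over $k$-aggregations,
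$$\max_V\|P_V\Lambda\|_F^2=\max_{D_1,\dots,D_k}\sum_ig(D_i), \tag{3}$$
where the right side ranges over partitions.

Take unit vectors $v_1,\dots,v_k$ spanning lines that attain $u(r,k)$. Apply a Haar orthogonal matrix $O$, and assign each $\lambda_j$ to the nearest line. Then
$$\sum_ig(D_i)\ge\sum_j\max_i\langle Ov_i,\lambda_j\rangle^2 .$$
The right side has expectation $u(r,k)\|\Lambda\|_F^2$. The same argument applies to $\Lambda A$, so $\mathcal T_k(\Lambda)\ge u(r,k)>0$.

We now prove (a) and (b), taking $k=K$ for (b).

**Step 1: an extremal aggregation.** Put $H=\mathcal T_k(\Lambda)\Lambda^T\Lambda$. For a number $L>0$ chosen below, maximize
$$\Psi(q,\ell)=\log\det\{F(q)-\ell H\}+L\ell$$
over admissible $q$ and real $\ell$ with $F(q)-\ell H\succ0$.

By Lemma 1, it suffices to consider those $q$ that arise from aggregations. There are finitely many partitions, and the weights range over compact sets. On the closed set where $J(V)\succeq\ell H$, the variable $\ell$ is bounded above. On that set, $e^{L\ell}\det\{J(V)-\ell H\}$ is continuous, is positive somewhere, and tends to zero uniformly as $\ell\to-\infty$. A maximizer $(q,\ell)$ therefore exists, with $q$ arising from an aggregation $V$.

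Since $J(V)\succ\ell H$,
$$\mathcal E_K(\Lambda)\ge\ell\,\mathcal T_k(\Lambda). \tag{4}$$
It remains to bound $\ell$ from below.

Multiply all $\lambda_j$ and $q_j$ by $\{F(q)-\ell H\}^{-1/2}$. This preserves $\mathcal E_K$ and $\mathcal T_k$ and changes $\Psi$ by a constant. We may thus assume that
$$F(q)-\ell H=I_r .$$
Differentiating $\Psi$ in $\ell$ gives $\operatorname{tr}H=L$. Rescaling one $q_j$ preserves admissibility, and differentiating in that scale gives $\langle\lambda_j,q_j\rangle=\|q_j\|^2$.

Define the cost of a set by $\pi(D)=\sum_{j\in D}\|q_j\|^2$. By Lemma 1, the total cost is
$$\pi(\{1,\dots,p\})=\sum_{i=1}^K\|b_i\|^2=\operatorname{tr}F(q)=r+\ell L. \tag{5}$$
By (3) and the definition of $\mathcal T_k$, there is also a partition $D_1,\dots,D_k$ with
$$\sum_{i=1}^kg(D_i)\ge\operatorname{tr}H=L. \tag{6}$$

**Step 2: exchanging one cluster.** Let $b$ be the shortest of $b_1,\dots,b_K$, and put $\tau=\|b\|^2$. By (5), $\tau\le(r+\ell L)/K$. Obtain $q^\circ$ from $q$ by setting $q_j=0$ on the cluster of $b$. Then $q^\circ$ uses at most $K-1$ lines, and $F(q^\circ)-\ell H=I_r-bb^T$.

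Fix a set $D$ and write $g=g(D)$. Let $v$ be a leading unit eigenvector of $\sum_{j\in D}\lambda_j\lambda_j^T$. For $j\in D$, replace $q_j^\circ$ by $\langle\lambda_j,v\rangle v$. The result is admissible, and $D$ now contributes $gvv^T$ to $F$. The matrix in $\Psi$ becomes
$$M_D=I_r-bb^T+gvv^T-\Delta,\qquad\Delta=\sum_{j\in D}F_j(q_j^\circ).$$
Maximality implies that
$$M_D\succ0\quad\Longrightarrow\quad\det M_D\le1. \tag{7}$$

Put $\pi^\circ=\sum_{j\in D}\|q_j^\circ\|^2\le\pi(D)$. The identity $\langle\lambda_j,q_j^\circ\rangle=\|q_j^\circ\|^2$ still holds. The matrix with columns $(\lambda_j)_{j\in D}$ has operator norm $\sqrt g$, and the matrix with columns $(q_j^\circ)_{j\in D}$ has Frobenius norm $\sqrt{\pi^\circ}$. Consequently,
$$\operatorname{tr}\Delta=\pi^\circ,\qquad\|\Delta\|_F\le2\sqrt{g\pi^\circ}+\pi^\circ. \tag{8}$$
This bound does not depend on how many old clusters meet $D$.

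For a singleton $D=\{j\}$, we have $M_D=I_r-bb^T+\rho\rho^T$, where $\rho=\lambda_j-q_j^\circ$ and $\|\rho\|^2=g-\pi^\circ$. If $\tau<1$, this matrix is positive definite with determinant at least $(1-\tau)(1+\|\rho\|^2)$. By (7),
$$g(\{j\})-\pi(\{j\})\le\frac\tau{1-\tau}. \tag{9}$$

**Step 3: summing over exchanges.** For $\gamma>0$, call $D$ a *piece* if it is a singleton with $g(D)>\gamma$, or if $\gamma\le g(D)\le2\gamma$.

Each $D_i$ in (6) splits into pieces and one remainder with $g<\gamma$. Indeed, first remove the singletons with $g>\gamma$. Then collect the other features one at a time, closing a group as soon as its $g$ reaches $\gamma$. Subadditivity keeps its $g$ at most $2\gamma$.

Suppose that every piece satisfies $\pi(D)\ge\varphi\,g(D)$ for some $\varphi>0$. Then subadditivity, (5) and (6) give
$$L\le k\gamma+\frac{r+\ell L}\varphi. \tag{10}$$
To find $\varphi$, we use the elementary bound
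$$\log\det(I_r+Y)\ge\operatorname{tr}Y-\|Y\|_F^2\qquad\text{for symmetric }Y\text{ with }\|Y\|_F\le1/2. \tag{11}$$

**Step 4: proof of (a).** Take $L=\eta^2K$ and $\gamma=\eta$. We may assume that $\ell\le1$. Then $\tau\le\eta^3+\eta^2\le2\eta^2$. We claim that $\varphi=1-52\eta$ is valid.

For a singleton with $g>\eta$, (9) gives $g-\pi(D)\le3\eta^2\le3\eta g$.

Now let $\eta\le g\le2\eta$. There is nothing to prove if $\pi^\circ\ge g$. Otherwise, (8) gives
$$\|M_D-I_r\|_F\le\tau+g+3g\le5g<1/2 .$$
By (7) and (11), $0\ge g-\tau-\pi^\circ-25g^2$. Hence $\pi(D)\ge(1-2\eta-50\eta)g$, as claimed.

Since $k\gamma/L\le\eta$ and $r/L\le\eta$, (10) yields
$$\ell\ge(1-52\eta)(1-\eta)-\eta\ge1-54\eta .$$
Part (a) follows from (4).

**Step 5: proof of (b).** Take $\delta=(1-r/K)/2$, $\gamma=4/\delta$ and $L=2400K/\delta^4$. Suppose, for a contradiction, that $\ell L\le\delta K$. Then $r+\ell L\le(1-\delta)K$ and $\tau\le1-\delta$. We claim that $\varphi=\delta^4/2304$ is valid.

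For a singleton with $g>\gamma$, (9) gives $g-\pi(D)\le1/\delta\le g/4$.

Now let $\gamma\le g\le2\gamma$, and suppose that $\pi^\circ\le\delta^2/(36g)$. By (8), $\|\Delta\|_F\le\delta/2$. The matrix $G=I_r-bb^T+gvv^T$ satisfies
$$G\succeq\delta I_r,\qquad\det G\ge\delta(1+g)>4 .$$
Thus $Y=-G^{-1/2}\Delta G^{-1/2}$ has $\|Y\|_F\le1/2$, and $M_D=G-\Delta\succ0$. The matrix $G^{-1}-I_r$ has rank at most two and operator norm at most $1/\delta$, so
$$-\operatorname{tr}Y=\operatorname{tr}\Delta+\operatorname{tr}\{(G^{-1}-I_r)\Delta\}\le\frac1{36}+1 .$$
By (11), $\log\det M_D\ge\log4-1/36-1-1/4>0$, which contradicts (7). Therefore $\pi(D)>\delta^2/(36g)\ge\delta^4g/2304$, proving the claim.

Inequality (10) now gives $L\le4K/\delta+2304K/\delta^4<L$, which is impossible. Hence
$$\ell>\frac{\delta K}L=\frac{(1-r/K)^5}{76800},$$
and (4) proves (b). ∎

### S.3 Proofs of the Propositions

**Proof of Proposition 2.1.** Given $P_V\mathbf x$, the vector $\mathbf z$ is Gaussian with covariance $\Sigma=\{I_r+J(V)\}^{-1}$. The Gaussian Poincaré inequality, applied conditionally, gives $\mathcal R\le\|\Sigma\|_{\rm op}E\|\nabla f\|^2$. A linear link along a leading eigenvector of $\Sigma$ gives equality. Thus
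$$\sup_{f\in\mathcal F}\mathcal R(\Lambda,V,f)=\frac1{1+\lambda_{\min}\{J(V)\}}.$$
For $\Lambda\in\mathcal L_\theta$, we have $\lambda_{\min}\{J(V)\}\ge\theta\operatorname{eff}(\Lambda,V)$, with equality when $\Lambda^T\Lambda=\theta I_r$. Every $r$-dimensional column space has a basis of that form. All the assertions follow. ∎

**Proof of Proposition 3.1.** For an $(S,K)$-aggregation, write $P_V\Lambda=\sum_{s,i}w_{s,i}c_{s,i}^T$ with $c_{s,i}\in\mathbb R^r$. Its $j$th row lies in the span of the $S$ vectors $c_{s,i}$ whose clusters contain $j$. There are at most $K^S$ such spans, and at most $K$ in the nested case. Call them $U_1,\dots,U_N$. Then
$$\operatorname{tr}J(V)=\|\Lambda\|_F^2-\|\Lambda-P_V\Lambda\|_F^2\le\sum_j\max_i\|P_{U_i}\lambda_j\|^2 .$$

Let $X_1,X_2,\dots$ be independent copies of $X$. Put $\lambda_j=c_pX_j$, where $c_p^2=\theta/\lambda_{\min}(\sum_{j\le p}X_jX_j^T)$. Then $\Lambda\in\mathcal L_\theta$, and $pc_p^2\to\theta r$ almost surely.

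The functions $x\mapsto\max_i\|P_{U_i}x\|^2$ form a compact family of continuous functions on the sphere, so the law of large numbers holds uniformly over them. Almost surely, for all large $p$ and all allowed $V$,
$$\operatorname{tr}J(V)\le\theta r\{u_S(r,N)+\epsilon\}. \tag{12}$$
Dividing by $\operatorname{tr}(\Lambda^T\Lambda)\ge\theta r$ proves the efficiency bound. With Lemma 2(i), it gives (2).

For the risk bound, let $\mu=E(\mathbf z\mid P_V\mathbf x)$. Then
$$\operatorname{Var}(\|\mathbf z\|^2\mid P_V\mathbf x)=2\operatorname{tr}\Sigma^2+4\mu^T\Sigma\mu,\qquad E\mu\mu^T=I_r-\Sigma .$$
If $\nu_1,\dots,\nu_r$ are the eigenvalues of $J(V)$, it follows that
$$\mathcal R(\Lambda,V,f_0)=\frac1r\sum_i\frac{2\nu_i+1}{2(1+\nu_i)^2}\ge\frac1r\sum_i\frac1{2+\nu_i}\ge\frac1{2+\operatorname{tr}J(V)/r}.$$
Now apply (12). ∎

**Proof of Proposition 3.2.** By the Schur–Horn theorem, there is a rank-$r$ orthogonal projection $P$ on $\mathbb R^{K+1}$ with constant diagonal $r/(K+1)$. Let the columns of $\Lambda$ be a basis of its range.

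Any cluster with at least two features can be split without shrinking $V$. We may therefore assume that there are $K-1$ singletons and one pair. Then $V^\perp$ is spanned by a unit vector $v$ supported on the pair, and
$$\operatorname{eff}(\Lambda,V)=1-\|Pv\|^2=v^T(I-P)v .$$
This is at most the trace of the corresponding $2\times2$ principal submatrix of $I-P$, which is $2(K+1-r)/(K+1)$. ∎

**Proof of Proposition 3.3.** The first PC of a nonempty cluster $C$ has weights proportional to $\langle\lambda_j,v\rangle$, where $v$ is the leading eigenvector of $\sum_{j\in C}\lambda_j\lambda_j^T$. By the Perron theorem, $v$ can be taken positive. The eigenvector equation then makes $v$ a positive combination of the $\lambda_j$, so $v\propto(1,s)^T$ with $0<s\le1$.

Before normalization, the weights $1+sj^{-1/2}$ thus lie in $[1,2]$. Since $\sum_{j\in C}j^{-1/2}\le2\sqrt{|C|}$, the cluster contributes at most $(4\sqrt{|C|})^2/|C|=16$ to $J(V)_{22}$. Finally, $(\Lambda^T\Lambda)_{22}=\sum_{j\le p}1/j\ge\log p$. ∎

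### S.4 Proof of Theorem 4.2

(a) By (2), $-\log\{1-\mathcal E(r,K)\}\le(1+\log K)/a$, where $a=(r-1)/2$. For the reverse bound, we distinguish two cases.

If $\log K>r$, take $k=\lfloor K/(2r^2)\rfloor$. Then $\log k\sim\log K$, and Lemmas 3 and 2(ii) give the result.

If $\log K\le r$, take $\eta=\max\{(r/K)^{1/3},1/\log K\}$ and $k=\lfloor\eta^2K\rfloor$. Then $\eta\to0$ and $\log k\sim\log K$. With $u=u(r,k)$, Theorem 4.1(a) gives $\mathcal E(r,K)\ge(1-54\eta)u$. Lemma 2(i) gives $1-u\ge e^{-6}$. Therefore
$$-\log\{1-\mathcal E(r,K)\}\ge-\log(1-u)-\frac{54\eta u}{1-u}\ge(1-54e^6\eta)\{-\log(1-u)\}.$$
Lemma 2(ii) completes this case.

(b) Lemma 2(i) gives $u(r,K)\le C\min\{1,(\log K)/r\}$. A lower bound of the same order follows from Lemma 2(ii) when $K$ exceeds an absolute constant, and from $u(r,K)\ge1/r$ otherwise. Combine these bounds with (2) and Theorem 4.1(b).

(c) The second quantity is at most the first. By Propositions 2.1 and 3.1, both lie between $1/\{2+\theta u(r,K)\}$ and $1/\{1+\theta\mathcal E(r,K)\}$. By (a) and Lemma 2(ii), $u(r,K)$ and $\mathcal E(r,K)$ both equal $(2+o(1))(\log K)/r$. The claim follows because $\theta\log K/r\to\infty$. ∎

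### S.5 Proof of Theorem 4.3

Write $\mathcal E=\mathcal E(r,K)$. For every subspace $U\subset\mathbb R^p$ of dimension at most $r$, some $K$-aggregation satisfies
$$\|(I-P_V)h\|^2\le(1-\mathcal E)\|h\|^2\qquad\text{for all }h\in U .$$
This follows from the definition of $\mathcal E$ after enlarging $U$ to dimension $r$.

Choose $V_1$ for the column space of $\Lambda$, then $V_2$ for that of $(I-P_{V_1})\Lambda$, and so on. For $h$ in the column space of $\Lambda$,
$$\operatorname{dist}(h,V_1+\dots+V_S)^2\le\|(I-P_{V_S})\cdots(I-P_{V_1})h\|^2\le(1-\mathcal E)^S\|h\|^2 .$$
Thus $1-\mathcal E_S(r,K)\le(1-\mathcal E)^S$. Repeating a single aggregation shows that $\mathcal E_S^{\rm nest}(r,K)\ge\mathcal E$. Theorem 4.2(a) now gives both lower bounds on efficiency.

The upper bounds follow from Proposition 3.1 and Lemma 2(iii), with $N=K^S$ in the general case and $N=K$ in the nested case. ∎

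## References

- Allen-Zhu Z, Li Y, Singh A, Wang Y. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*. 2021; 186:439–478.
- Avron H, Boutsidis C. Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*. 2013; 34:1464–1499.
- Batson J, Spielman DA, Srivastava N. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*. 2012; 41:1704–1721.
- Bing X, He X, Wang C. Kernel ridge regression with predicted feature inputs and applications to factor-based nonparametric regression. 2025. arXiv:2505.20022.
- Bunea F, Giraud C, Luo X, Royer M, Verzelen N. Model assisted variable clustering: minimax-optimal recovery and algorithms. *The Annals of Statistics*. 2020; 48:111–137.
- Clarkson KL, Woodruff DP. Low rank approximation and regression in input sparsity time. *Proceedings of STOC*. 2013.
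- Dai W, Liu Y, Rider B. Quantization bounds on Grassmann manifolds and applications to MIMO communications. *IEEE Transactions on Information Theory*. 2008; 54:1108–1123.
- Fan J, Gu Y. Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. *Journal of the American Statistical Association*. 2024; 119:2680–2694.
- Fedorov VV. *Theory of Optimal Experiments*. Academic Press; 1972.
- Gandikota V, Kane D, Maity RK, Mazumdar A. vqSGD: vector quantized stochastic gradient descent. *Proceedings of AISTATS*. 2021.
- Langfelder P, Horvath S. Eigengene networks for studying the relationships between co-expression modules. *BMC Systems Biology*. 2007; 1:54.
- Lau LC, Zhou H. A local search framework for experimental design. *SIAM Journal on Computing*. 2022; 51:900–951.
- Madan V, Singh M, Tantipongpipat U, Xie W. Combinatorial algorithms for optimal design. *Proceedings of COLT*. 2019.
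- Sakrison DJ. A geometric treatment of the source encoding of a Gaussian random variable. *IEEE Transactions on Information Theory*. 1968; 14:481–486.
- Vichi M, Saporta G. Clustering and disjoint principal component analysis. *Computational Statistics & Data Analysis*. 2009; 53:3194–3208.
- Vigneau E, Qannari EM. Clustering of variables around latent components. *Communications in Statistics–Simulation and Computation*. 2003; 32:1131–1150.
- Yang H, Zhu H, Ibrahim JG. SILFM: single index latent factor model based on high-dimensional features. *Biometrics*. 2018; 74:834–844.
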